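# LOOP-FREE MATRIX ALGORITHMS WITH VECTOR OUTPUT: FIRST ORDER NORMWISE BACKWARD STABILITY IS DECIDABLE, FORWARD STABILITY IS NOT

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Direct methods for the equality constrained indefinite least squares problem, and for many related problems, consist of a fixed sequence of matrix products, factorizations and solves. We ask whether the stability of such a method can be decided for all dimensions at once. We consider programs without loops or branches that return a vector, do not break down identically in any admissible dimension, and do not attempt the Cholesky factorization of a matrix with a negative eigenvalue. Rounding errors are described by normwise bounds for the individual operations and are treated to first order. We prove that the worst backward error constant over all dimensions already occurs in a dimension below a computable bound. Backward stability and mixed forward–backward stability are therefore decidable, and the optimal constants are computable. Forward stability is undecidable, even for programs that use only sums, products and transposes. It is also undecidable whether the standard perturbation bound is attainable, to within a polynomial factor, by structured perturbations of a given family of block structured constraints.

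*AMS subject classification:* 65G50, 65F20, 03D35, 15A24.

*Key words:* rounding error analysis, backward stability, forward stability, equality constrained indefinite least squares problem, perturbation theory, decidability, noncommutative rational function.

## 1 Introduction.

The equality constrained indefinite least squares problem is

$$\text{ILSE}:\qquad \min_x\,(b-Ax)^TJ(b-Ax)\quad\text{subject to } Bx=d, \tag{1.1}$$

with $A\in\mathbb R^{(p+q)\times n}$, $B\in\mathbb R^{s\times n}$ and $J=\operatorname{diag}(-I_q,I_p)$. It has a unique solution when

$$\operatorname{rank}(B)=s,\qquad A^TJA \text{ is positive definite on } \operatorname{null}(B). \tag{1.2}$$

Bojanczyk, Higham, and Patel [4] give two methods for (1.1). Each is a short list of matrix operations, the same for all dimensions, and each is analysed by combining normwise error bounds for those operations. Their GQR-Cholesky method is proved to be mixed forward–backward stable. Their GHQR method is proved to be forward stable only on the assumption that a perturbation bound from [5] is approximately attainable. This assumption was supported by experiments, but Grcar [7] later showed it to be false.

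It is natural to ask whether there is a general procedure for settling such questions, and what can be learned about them from matrices of limited size. We show that the answers are opposite for the two kinds of stability.

Our setting, made precise in Section 2, is that of a *matrix program*. This is a finite sequence of matrix and vector operations, including inversions and QR and Cholesky factorizations, that returns a vector. It has no loops or branches. Errors are inserted at specified places and are arbitrary subject to normwise bounds proportional to a parameter $\epsilon$. Both methods of [4] can be written in this form. The program is *well formed* if its matrix steps do not break down identically in any admissible dimension and it applies Cholesky factorization only to positive semidefinite matrices.

Let $m$ be the vector of dimensions. Let $\beta(m)$ be the smallest constant such that, for all data of dimension $m$, the effect of the errors can be reproduced to first order by normwise relative perturbations of size $\beta(m)\epsilon$ in the data. Let $\varphi(m)$ be the smallest constant such that the relative error is at most $\varphi(m)(1+\text{condition number})\epsilon$, to first order. The program is backward stable if $\beta$ is bounded by a polynomial in $m$, and forward stable if $\varphi$ is.

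THEOREM 1.1 (BACKWARD STABILITY). *From any well formed matrix program one can compute an integer $N$ such that*

$$\sup_m\beta(m)=\max_{\|m\|_\infty\le N}\beta(m). \tag{1.3}$$

*The common value is $\infty$ or a real algebraic number, and it can be computed. The same is true of the mixed forward–backward stability constant. In particular, first order normwise backward stability and mixed stability are decidable for these programs.*

Thus either the error bounds for the individual operations permit an unbounded backward error in some dimension at most $N$, or they combine with a factor that is independent of the dimensions. Nothing in between can occur.

THEOREM 1.2 (FORWARD STABILITY). *From any polynomial $f$ with integer coefficients one can construct a well formed matrix program with the following properties. Its data are $m\times m$ matrices and one vector, and it uses only integer linear combinations, products and transposes, with the usual error bounds. If $f$ has no zero in positive integers then $\varphi$ is bounded by a polynomial. Otherwise $\varphi(m)=\infty$ for some $m$. Consequently, no algorithm decides whether a matrix program is first order forward stable.*

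These results concern first order terms, with no claim that the remainders are uniform in the data. A negative verdict in Theorem 1.1 means that stability does not follow from the normwise bounds supplied; a componentwise analysis might still establish it. Our value of $N$ is large, and we do not claim that the decision procedure is efficient.

For a fixed dimension both questions are decidable by Tarski's theorem [16]. Their mechanical study, by comparison of the first order effects of rounding errors and data errors, goes back to Miller [12], [13]. Systematic ways of deriving backward error results are developed by Bientinesi and van de Geijn [3] and by Zielinski and Hsu [18]. Sufficient conditions for a composition to be forward stable are given by Beltrán, Noferini, and Vannieuwenhoven [1]. Demmel, Dumitriu, and Holtz [6] study the different problem of deciding whether a given polynomial has an accurate algorithm. We know of no earlier decision procedure for stability that covers all dimensions, nor of an undecidability result for the stability of programs without loops.

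Some ingredients of the proofs come from elsewhere. Compression to a subspace generated by a few vectors is a standard device in the theory of noncommutative polynomials [8]. The difficulty of keeping inverses defined under compression was addressed by Volčič [17], whose extension theorem for pencils is the closest antecedent of our Theorem 3.1. We need a version for real rectangular matrices with norm bounds, and we give a direct proof. The subspace chain in Lemma 3.2 is Schützenberger's argument for rational series [2]. Undecidability of matrix equations of unspecified size is known (see, e.g., [15]), and traces are used to force rationality in [10]. We prove the quantitative statement that we need from Hilbert's tenth problem.

In Section 2 we define matrix programs and express both kinds of stability as inequalities. Section 3 contains the reduction to bounded dimension, from which Theorem 1.1 is deduced in Section 4. In Section 5 we prove Theorem 1.2 and the corresponding result on attainability of perturbation bounds.

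## 2 Matrix programs.

A program has finitely many named *basic spaces*, each a real Euclidean space. Their dimensions form a vector $m$, which ranges over the set $\mathcal M$ of nonnegative integer combinations of given nonnegative integer vectors $g_1,\dots,g_r$. Empty matrices are allowed. For the ILSE problem we take $m=(p,q,n,s)$ and the generators

$$(1,0,0,0),\quad(0,1,0,0),\quad(1,0,1,0),\quad(0,0,1,1), \tag{2.1}$$

which give exactly the dimensions with $0\le n-s\le p$.

A *data space* is a direct sum of basic spaces. The data are matrices $X=(X_1,X_2,\dots)$ between specified data spaces and vectors $b_1,b_2,\dots$ in specified data spaces. The matrices range over a *domain* $\mathcal D$. This is either unrestricted or, for the ILSE problem with generators (2.1), the set defined by the second condition in (1.2). In both cases $\mathcal D$ is open, is closed under direct sums, and contains arbitrarily small data of each dimension $g_k$.

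The program is a finite sequence of steps of the following kinds.

- **(S1)** Form an identity matrix or the injection of a summand into a direct sum; transpose or invert a matrix; form a product or a rational linear combination of matrices.
- **(S2)** Factorize a matrix of full column rank as $U=[\,Q_1\ \ Q_2\,]\begin{bmatrix}R\\0\end{bmatrix}$, with $[\,Q_1\ \ Q_2\,]$ orthogonal and $R$ square. This creates two new spaces, indexing the columns of $Q_1$ and $Q_2$.
- **(S3)** Factorize $W=(U+U^T)/2$ as $R^TR$ with $R$ nonsingular. This creates a new space, indexing the rows of $R$.
- **(S4)** Multiply a vector by a matrix or a scalar; add two vectors or form their inner product; introduce a rational constant; perform an arithmetic operation on scalars or take the square root of a positive scalar.
- **(S5)** From a matrix, vector or scalar $U$ form $U+E$, where $E$ is arbitrary subject to $\|E\|_2\le\epsilon\omega$. The *weight* $\omega$ is a specified polynomial, with nonnegative rational coefficients, in the 2-norms of the exact values of quantities in the program.

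Steps (S1)–(S4) are exact, and no matrix depends on a vector or on a computed scalar. Operands must conform by the names of their spaces, not just by size, although an inverted matrix may map one space to another. The output is a vector in a data space. We call it $x$ when all errors are zero and $\widehat x$ otherwise.

Different choices of the factors in (S2) and (S3) amount to changes of orthonormal basis in the new spaces. They affect neither the norms nor the set of possible outputs, so it is immaterial whether $R$ is triangular.

A step *breaks down* if it is not defined. The program is *well formed* if, with zero errors,

- **(W1)** for each $k$ the matrix steps run without breakdown on some $X\in\mathcal D$ of dimension $g_k$;
- **(W2)** whenever $X\in\mathcal D$ and a step (S3) is reached, $W$ is positive semidefinite.

The dimensions of all spaces are linear in $m$, so (W1) implies that matrices to be inverted are square for all $m\in\mathcal M$.

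The standard normwise results [9] fit this scheme with $\epsilon=c(m)u$, where $u$ is the unit roundoff and $c$ is a polynomial. A computed product is $UV+E$ with weight $\|U\|_2\|V\|_2$, and a computed sum is $U+V+E$ with weight $\|U+V\|_2$. A backward stable solve is $(U+E)^{-1}v$, and Householder QR factorization is (S2) applied to $U+E$, both with weight $\|U\|_2$.

The GQR-Cholesky method [4, Alg. 3.1] consists of two steps (S2), one step (S3), and sums, products and solves. In the GHQR method [4, Alg. 4.1], the hyperbolic transformation of a matrix $C_2$ and a vector $g$ is used only through $L_{22}$ and $f_2$, which satisfy

$$L_{22}^TL_{22}=C_2^TJC_2,\qquad f_2=L_{22}^{-T}C_2^TJg .$$

These are exact steps of the kinds above. A mixed normwise error bound for the transformation is represented by steps (S5) before and after them.

### 2.1 Error analysis.

Fix data in the domain for which there is no breakdown, and choose the factors in (S2) and (S3) smoothly nearby. Let $\mathcal E$ be the set of first order terms of $\widehat x-x$, normalized so that $\epsilon=1$. Let $\mathcal P$ be the set of first order changes in $x$ when each data matrix or vector $D_i$ is perturbed subject to $\|\Delta D_i\|_2\le\|D_i\|_2$. Let $\mathcal B$ be the ball of radius $\|x\|_2$ about the origin.

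We define $\beta(m)$, $\beta_{\rm mix}(m)$ and $\varphi(m)$ to be the smallest constants for which

$$\mathcal E\subseteq\beta\,\mathcal P,\qquad \mathcal E\subseteq\beta_{\rm mix}(\mathcal P+\mathcal B),\qquad \max_{y\in\mathcal E}\|y\|_2\le\varphi\max_{y\in\mathcal P+\mathcal B}\|y\|_2,$$

respectively, hold for all such data of dimension $m$. The value is $\infty$ if there is no such constant.

For a vector $w$, let $\Gamma_j(w)$ be the gradient of $w^T\widehat x$ with respect to the $j$th error, at zero errors, and let $\Xi_i(w)$ be the gradient of $w^Tx$ with respect to $D_i$. Writing $\|\cdot\|_*$ for the sum of the singular values, put

$$e(w)=\sum_j\omega_j\|\Gamma_j(w)\|_*,\qquad \psi(w)=\sum_i\|D_i\|_2\|\Xi_i(w)\|_* .$$

LEMMA 2.1. *The inclusion $\mathcal E\subseteq\beta\mathcal P$ is equivalent to*

$$e(w)\le\beta\,\psi(w)\quad\text{for all } w. \tag{2.2}$$

*The inclusion defining $\beta_{\rm mix}$ is equivalent to* (2.2) *with $\|x\|_2\|w\|_2$ added to $\psi(w)$. The inequality defining $\varphi$ is*

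$$\max_{\|w\|_2\le1}e(w)\le\varphi\Bigl(\|x\|_2+\max_{\|w\|_2\le1}\psi(w)\Bigr). \tag{2.3}$$

PROOF. The sets $\mathcal E$, $\mathcal P$ and $\mathcal B$ are compact and convex. Since $\|\cdot\|_*$ is dual to the 2-norm, their support functions are $e(w)$, $\psi(w)$ and $\|x\|_2\|w\|_2$. □

For example, for (1.1) without constraints,

$$\psi(w)=\|A\|_2\,\|(b-Ax)z^T-Azx^T\|_*+\|b\|_2\|Az\|_2,\qquad z=(A^TJA)^{-1}w .$$

Cancellation in the first term is the source of the examples in [7].

A violation of (2.2) is witnessed by one vector $w$. A violation of (2.3) requires $\psi(w)$ to be small for every $w$. This is the reason for the difference between Theorems 1.1 and 1.2.

## 3 Reduction to bounded dimension.

A *rational expression* is a formula built from the data matrices by the operations (S1), in which only data spaces occur and only matrices mapping a space to itself are inverted. It is *defined* at $X$ if all its inverses exist there. A *moment* is a number $y^TZ(X)y'$, where $Z$ is a rational expression and $y$, $y'$ are vectors in the appropriate spaces.

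THEOREM 3.1. *Let a finite list of rational expressions be given, and suppose that for each $k$ they are simultaneously defined at some point of dimension $g_k$. Let data spaces for vectors $y_1,\dots,y_l$ also be given. One can compute an integer $N$ with the following property.*

*Let the expressions be defined at a point $X\in\mathcal D$ of dimension $m\in\mathcal M$, let $y_1,\dots,y_l$ be arbitrary, and let $\eta>0$. Then there are $\widetilde X\in\mathcal D$ and $\widetilde y_1,\dots,\widetilde y_l$, of a dimension $\widetilde m\in\mathcal M$ with $\|\widetilde m\|_\infty\le N$, such that the expressions are defined at $\widetilde X$ and*

$$\|\widetilde X_i\|_2\le\|X_i\|_2+\eta,\qquad \widetilde y_a^{\,T}Z(\widetilde X)\widetilde y_b=y_a^TZ(X)y_b$$

*for all $i$, all $Z$ in the list, and all conformal $a$, $b$.*

Compressing $X$ to a subspace containing the relevant vectors preserves the relations between those vectors, but it can make an inverted matrix singular. Most of the proof is devoted to repairing this.

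Call a block of a data matrix between two basic spaces a *component*. A *pencil* $L(X)$ is a block matrix whose block rows and columns are indexed by the same list of basic spaces, each block being a fixed linear combination of the identity, the components and their transposes. Suppose that every basic space is split into orthogonal parts labelled by $\alpha$. After a symmetric permutation, $L(X)$ then has diagonal blocks $L(X_{\alpha\alpha})$, and for $\alpha\ne\alpha'$ its $(\alpha,\alpha')$ block is a homogeneous linear function of $X_{\alpha\alpha'}$ and $X_{\alpha'\alpha}^T$.

LEMMA 3.2. *Let $L$ be a pencil that is nonsingular at some point $Y^{(k)}$ of each dimension $g_k$. One can compute $N_1$ from $L$ and the $g_k$ such that the following holds. If a fixed linear combination $Z(Y)$ of conformal blocks of $L(Y)^{-1}$ is nonzero at some point with dimension in $\mathcal M$, then it is nonzero at such a point with all dimensions at most $N_1$.*

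PROOF. Put $L_k=L(Y^{(k)})$. In the dimension where $Z$ is nonzero, let $Y_0$ be a direct sum of copies of the $Y^{(k)}$. Call these copies *cells*, and call $k$ the type of the cell. The rational function $Z$ is regular at $Y_0$, so its Taylor series there is nonzero.

Partition by cells. For cells $\alpha,\alpha'$ of types $k,k'$, the $(\alpha,\alpha')$ block of $L(Y_0+E)-L(Y_0)$ is $\Lambda_{kk'}(E_{\alpha\alpha'},E_{\alpha'\alpha}^T)$, where the linear map $\Lambda_{kk'}$ depends only on the types. Let $\mathcal L_{kk'}$ be its range when the two arguments vary independently. Likewise, the $(\alpha,\alpha')$ block of $Z$ is obtained from that of $L^{-1}$ by a linear map $\zeta_{kk'}$. The Neumann series shows that $\zeta_{k_0k_h}$ is nonzero on some product

$$L_{k_0}^{-1}M_1L_{k_1}^{-1}\cdots M_hL_{k_h}^{-1},\qquad M_i\in\mathcal L_{k_{i-1}k_i}. \tag{3.1}$$

Let $\mathcal V_h(k,k')$ be the span of the products (3.1) from type $k$ to type $k'$ having length at most $h$. The spaces $\mathcal V_{h+1}$ are obtained from the spaces $\mathcal V_h$ by a rule independent of $h$, so once none of them grows they remain constant. The sum of their dimensions is at most $h_0=(\sum_k\operatorname{order}L_k)^2$. We may therefore take $h\le h_0$ in (3.1).

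Now take a new $Y_0$ with cells $0,\dots,h$ of types $k_0,\dots,k_h$. Choose $E$ to couple only consecutive cells, with $M_i$ as the $(i-1,i)$ block of $L(Y_0+E)-L(Y_0)$. This is possible because $E_{i-1,i}$ and $E_{i,i-1}$ are independent. There is only one walk of length $h$ from cell $0$ to cell $h$. Hence the coefficient of $t^h$ in the $(0,h)$ block of $Z(Y_0+tE)$ is, up to sign, $\zeta_{k_0k_h}$ applied to (3.1), which is nonzero. We can take $N_1=(h_0+1)\max_k\|g_k\|_\infty$. □

PROOF OF THEOREM 3.1. In this proof "bounded" means bounded by an integer computable from the expressions, the spaces of the $y_a$, and the $g_k$.

*Linearization.* Move all transposes in the expressions inward, so that no product, sum or inverse is transposed. To evaluate $Zy$, introduce an unknown vector for the input, set equal to $y$, and one unknown and one equation for each intermediate result. The equation for an operation other than inversion is its definition, such as $v=X_iv'$. For $v=U^{-1}v'$, introduce the unknowns and equations for applying $U$ to $v$, and equate the result to $v'$.

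The coefficient matrix of this system is a pencil. If $Z$ is defined then the system has a unique solution, which contains $Zy$. If $Z=U^{-1}$ with $U$ defined but singular, then a null vector of $U$ gives a nonzero solution of the homogeneous system. Let $L$ be the direct sum of these pencils over all subexpressions in the list. By considering an innermost inverse that fails to exist, we see that $L(X)$ is nonsingular if and only if all the expressions are defined at $X$. By taking direct sums, we also see that $L$ is nonsingular somewhere in every dimension in $\mathcal M$.

*The part of $X$ to be retained.* In each basic space, let $S^0$ be the span of the parts lying in that space of the $y_a$ and of all intermediate vectors in the evaluations of the $Z(X)y_b$. Let $S^1$ be spanned by $S^0$ and its images under all components of $X$ and their transposes. These families of subspaces have dimensions at most some bounded $K\ge1$. Choose orthonormal bases in which $S^1$ occupies the leading coordinates.

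For any dimension $m'$ large enough to contain $S^1$, let $\mathcal A(m')$ be the set of $X'$ whose components, and their transposes, agree on $S^0$ with those of $X$. This is an affine space, and membership is preserved when a direct summand is appended to $X'$. If $X'\in\mathcal A(m')$ and $L(X')$ is nonsingular, the old intermediate vectors solve the new systems. All the required moments are then preserved.

*A nonsingular point of bounded dimension.* Write $m=\sum c_kg_k$ with integers $c_k\ge0$, and put $m_S=\sum\min(c_k,K)g_k$. Each entry of $m_S$ is at least $K$ or equals the corresponding entry of $m$. We can therefore enlarge $S^1$ to subspaces $S$ of dimension $m_S$. Note that $m_S$ is bounded and that $m_S$ and $m-m_S$ belong to $\mathcal M$. Partition each component according to $S$ and its orthogonal complement as

$$\begin{bmatrix}X_{11}&X_{12}\\X_{21}&Y\end{bmatrix}.$$

By a *completion* we mean data of this form with the same blocks $X_{11}$, with $Y$ arbitrary of any dimension in $\mathcal M$, and with $X_{21}$ and $X_{12}^T$ arbitrary subject to vanishing on $S^0$. Every completion lies in one of the spaces $\mathcal A(m')$, and $X$ itself is a completion. In a basis of $S$ beginning with a basis of $S^0$, the unrestricted columns of the blocks $X_{21}$ and $X_{12}^T$ are independent vectors $z_1,z_2,\dots$.

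Call a completion *regular* if $L(Y)$ is nonsingular. Its pencil is then

$$\begin{bmatrix}L(X_{11})&L_{12}(z)\\L_{21}(z)&L(Y)\end{bmatrix},$$

with $L_{12}$ and $L_{21}$ homogeneous linear in $z$. This is nonsingular exactly when $L(X_{11})-\Sigma$ is, where

$$\Sigma=L_{12}(z)L(Y)^{-1}L_{21}(z).$$

The matrix $\Sigma$ has bounded order. Let $\mathcal W$ be the span of the matrices $\Sigma$ arising from all regular completions. Since $m-m_S\in\mathcal M$, a small change in the trailing blocks of $X$ makes it regular while keeping $L(X)$ nonsingular. Hence $\det(L(X_{11})-\Sigma)$ is not identically zero on $\mathcal W$.

We claim that $\mathcal W$ is spanned by matrices arising from completions of bounded dimension. For a linear functional $\lambda$ we have

$$\lambda(\Sigma)=\sum_{a,b}z_a^TZ_{ab}(Y)z_b,$$

where $Z_{ab}$ is a linear combination of blocks of $L(Y)^{-1}$ with coefficients independent of the dimension of $Y$. For given $Y$, this vanishes for all $z$ if and only if every $Z_{ab}(Y)+Z_{ba}(Y)^T$ is zero. These sums are linear combinations of blocks of the inverse of the pencil $\operatorname{diag}(L,L^T)$. By Lemma 3.2, if $\lambda$ vanishes for all regular completions with trailing dimensions at most $N_1$, then it vanishes on $\mathcal W$. This proves the claim.

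Choose a basis $\Sigma_1,\Sigma_2,\dots$ of $\mathcal W$ from these small completions; it has boundedly many members. Form the completion whose trailing part is the direct sum of theirs, with the vectors $z$ of the $i$th multiplied by $\sqrt{t_i}$. Its matrix $\Sigma$ is $\sum t_i\Sigma_i$. The nonzero polynomial $\det(L(X_{11})-\sum t_i\Sigma_i)$ cannot vanish for all positive $t_i$. We obtain $X'\in\mathcal A(m')$ with $m'\in\mathcal M$ bounded and $L(X')$ nonsingular.

*Norms and domain.* We next find $X''\in\mathcal A(m'')\cap\mathcal D$, with $m''\in\mathcal M$ bounded, such that $\|X''_i\|_2\le\|X_i\|_2+\eta/2$. If the domain is unrestricted, compress $X$ to $S^1$ and pad with zeros to dimension $K\sum_kg_k$.

For the ILSE domain, first enlarge the parts of $S^1$ in $\mathbb R^p$, $\mathbb R^q$ and $\mathbb R^s$ to contain the images of its part in $\mathbb R^n$, and then compress. The compressed $A$ and $B$ are restrictions of the original ones, so the second condition in (1.2) persists. Append small data in $\mathcal D$ of dimension $(1,0,1,0)$ until $n\ge s$, and then of dimension $(1,0,0,0)$ until $p\ge n-s$.

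Finally put $\widetilde m=m'+m''$. Appending a suitable summand to $X'$ shows that $\det L$ is not identically zero on the affine space $\mathcal A(\widetilde m)$, so it is nonzero on a dense subset. Appending a small summand to $X''$ shows that the open conditions $\widetilde X\in\mathcal D$ and $\|\widetilde X_i\|_2<\|X_i\|_2+\eta$ hold somewhere on $\mathcal A(\widetilde m)$. Some point therefore has all the required properties. □

## 4 Backward stability.

The factors in (S2) and (S3) are not rational functions of the data. The next lemma removes them.

LEMMA 4.1. *Consider a well formed program with zero errors. When there is no breakdown, one can attach to each space $\sigma$ a matrix $\Phi_\sigma$ from $\sigma$ to a data space, and a left inverse $\Psi_\sigma$, such that*

$$\Phi_\sigma\Psi_\sigma,\qquad\Phi_\sigma\Phi_\sigma^T,\qquad\Psi_\sigma^T\Psi_\sigma \tag{4.1}$$

*and the symbol $\overline U=\Phi_\tau U\Psi_\sigma$ of every matrix $U:\sigma\to\tau$ in the program are given by rational expressions. The expressions are computable from the program and independent of $m$. For $X\in\mathcal D$ with dimension in $\mathcal M$, they are all defined if and only if no matrix step breaks down.*

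PROOF. Use identity matrices for basic spaces and block diagonal matrices for direct sums, and proceed by induction on the steps. Symbols respect products and linear combinations, and those of identities and injections are formed from the matrices $\Phi\Psi$. For transposition,

$$\overline{U^T}=(\Phi_\sigma\Phi_\sigma^T)\,\overline U^{\,T}(\Psi_\tau^T\Psi_\tau).$$

If $U:\sigma\to\sigma$ and $\Pi=\Phi_\sigma\Psi_\sigma$, then $\overline U+I-\Pi$ is nonsingular exactly when $U$ is, and

$$\overline{U^{-1}}=(\overline U+I-\Pi)^{-1}\Pi .$$

Other inverses reduce to this case through $U^{-1}=(U^TU)^{-1}U^T$.

A new space $\rho$ comes with a matrix $F$ from $\rho$ to an older space $\tau$ and a left inverse $F^-$. These are $(Q_i,Q_i^T)$ in (S2) and $(R^{-1},R)$ in (S3). The three matrices

$$FF^-,\qquad FF^T,\qquad (F^-)^TF^-$$

are expressions in older matrices. For $Q_1$ they all equal $U(U^TU)^{-1}U^T$, for $Q_2$ they equal the complementary projector, and in (S3) they are $I$, $W^{-1}$ and $W$. Put $\Phi_\rho=\Phi_\tau F$ and $\Psi_\rho=F^-\Psi_\tau$. The matrices (4.1) for $\rho$ are then

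$$\overline{FF^-},\qquad\overline{FF^T}\,(\Phi_\tau\Phi_\tau^T),\qquad(\Psi_\tau^T\Psi_\tau)\,\overline{(F^-)^TF^-}.$$

Both $F$ and $F^-$ have symbol $\Phi_\rho\Psi_\rho$, and in (S2) we have $R=Q_1^TU$.

The only new inverse required at a step is that of $U^TU$ or $W$. By (W2), it exists exactly when the step does not break down. □

PROOF OF THEOREM 1.1. Fix $\beta\ge0$ and suppose that $e(w)>\beta\psi(w)$ for some $w$ and some data of dimension $m$, in the domain and without breakdown. We construct a violation in bounded dimension.

For every matrix $U:\sigma\to\tau$ whose norm occurs in a weight, choose a unit vector $z$ with $\|Uz\|_2=\|U\|_2$, and put $y_U=\Phi_\sigma z$. (Take $y_U=0$ if $U$ is empty.) Consider moments formed from $w$, the data vectors and the $y_U$. We claim that a finite list of them, depending only on the program, determines

1. all scalars in the program, the norms of all its vectors, and $\|w\|_2$;
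2. the numbers $\|\Psi_\sigma y_U\|_2$ and $\|U\Psi_\sigma y_U\|_2$;
3. the nonzero singular values of all the gradients $\Gamma_j(w)$ and $\Xi_i(w)$.

Give a vector $v$ in $\sigma$ the symbol $\overline v=\Phi_\sigma v$, so that $v_1^Tv_2=\overline v_1^{\,T}\Psi_\sigma^T\Psi_\sigma\overline v_2$. By induction on the steps, the symbol of every vector in the program is a linear combination of vectors $Z(X)b_i$. The coefficients, like all the scalars, are fixed functions of finitely many moments, smooth where there is no breakdown. This proves the first assertion. The second follows because the two vectors have symbols $\Phi_\sigma\Psi_\sigma y_U$ and $\overline Uy_U$.

For the third, retain a single error matrix $E:\sigma\to\tau$. The spaces $\sigma$ and $\tau$ were created before this error, so their matrices $\Phi$ and $\Psi$ do not depend on it. Repeat the construction of Lemma 4.1 with $\overline E=\Phi_\tau E\Psi_\sigma$ as a further data matrix. This expresses $w^T\widehat x$ as a fixed smooth function of moments. By the chain rule and the rules for differentiating products and inverses, its derivative at $E=0$ is a finite sum $\sum_\nu a_\nu^T\overline Ec_\nu$. Here each $a_\nu$ and $c_\nu$ is a rational expression applied to $w$ or a data vector, multiplied by a scalar determined by moments. The gradient is therefore

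$$\sum_\nu(\Phi_\tau^Ta_\nu)(\Psi_\sigma c_\nu)^T=F_1F_2^T,$$

where $F_1$ has columns $\Phi_\tau^Ta_\nu$ and $F_2$ has columns $\Psi_\sigma c_\nu$. Its nonzero singular values are the square roots of the nonzero eigenvalues of $(F_1^TF_1)(F_2^TF_2)$. By (4.1), these two Gram matrices are determined by moments.

For an error in a vector the same argument gives a gradient of the form $\Phi_\tau^Ta$, and for a scalar the derivative is itself a function of moments. The gradients with respect to the data are treated in the same way, with $\Phi=\Psi=I$. The claim is proved.

Apply Theorem 3.1 to the expressions in these moments together with those of Lemma 4.1. Up to transposition they involve only the inverses in that lemma, so (W1) supplies the hypothesis. The new data lie in $\mathcal D$. No matrix step breaks down, by Lemma 4.1, and no scalar step breaks down, because the scalars are unchanged.

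By the first two assertions, no norm occurring in a weight has decreased. By the third, the new values of $e$ and $\psi$ satisfy

$$\widetilde e\ge e(w),\qquad\widetilde\psi\le\psi(w)+\eta\sum_i\|\Xi_i(w)\|_* .$$

For small $\eta$ the violation of (2.2) persists. Since $N$ does not depend on $\beta$ or $\eta$, this proves (1.3). The product $\|x\|_2\|w\|_2$ is unchanged, so the argument also applies to $\beta_{\rm mix}$.

For each fixed $m$, the assertion that $\beta$ is a valid constant is a first order formula over the reals with rational coefficients. Tarski's algorithm [16] converts any such formula to an equivalent one without quantifiers. It therefore determines whether $\beta(m)$ is finite and, if so, computes it as an algebraic number. By (1.3), only finitely many $m$ need be examined. □

## 5 Forward stability.

By Matiyasevich's theorem [11], no algorithm decides whether a polynomial with integer coefficients has a zero in positive integers. We encode this question in matrix equations. Since stability allows polynomial factors in the dimension, equations that have no solution must fail by at least an inverse polynomial amount.

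Throughout this section all matrices $X_i$ are $m\times m$ with $m\ge1$, and $\mu=1+\max_i\|X_i\|_2$. We write $c$ and $C$ for positive constants, not always the same, that depend only on $f$.

LEMMA 5.1. *From an integer polynomial $f(k_1,\dots,k_l)$ one can construct an integer $D$ and a block column $G(X)$, whose blocks are integer polynomials of degree at most $2D$ in the $X_i$ and $X_i^T$, such that:*

(a) *if $f$ has a zero in positive integers, then $G(X)=0$ for some $m$ and some $X$ with all $\|X_i\|_2\le1$;*

(b) *otherwise there is a constant $K$ such that $\|G(X)\|_2\ge c\,m^{-K}\mu^{2D}$ for all $m$ and $X$.*

PROOF. Consider the two polynomial equations

$$(t_1\cdots t_l)^{\deg f}f(1/t_1,\dots,1/t_l)=0,\qquad 2t_{l+1}^2-1=t_1\cdots t_l\,t_{l+2}. \tag{5.1}$$

Since $\sqrt2$ is irrational, every rational solution has $t_1,\dots,t_l\ne0$. Introduce matrices $T_j,V_j,P_j,U_j$ for $j=1\colon l+2$, and call them collectively $X_1,\dots,X_\nu$. Impose (5.1) with $T_j$ in place of $t_j$, the factors being taken in any fixed order. Impose also

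$$T_j=T_j^T,\quad V_j=V_j^T,\quad P_j=P_j^T=P_j^2,\quad U_j^TU_j=I,\quad T_jX_i=X_iT_j, \tag{5.2}$$

$$U_j^TV_jU_j=V_j-T_j+P_j\quad(j\le l+2),\qquad V_jP_j=0\quad(j\le l). \tag{5.3}$$

Choose $D\ge2$ so that all these equations have degree at most $2D$. Add a matrix $X_0$ and the equation

$$\Bigl(\nu X_0^TX_0+\sum_{i=1}^\nu X_i^TX_i-\nu I\Bigr)^D=0. \tag{5.4}$$

The blocks of $G$ are the residuals of all these equations.

(a) Given a zero of $f$, put $t_j=1/k_j$ for $j\le l$. Choose a rational $t_{l+1}$ slightly larger than $1/\sqrt2$, so that (5.1) holds with all $t_j$ rational and in $(0,1]$. Let $m$ be a common denominator. With $\{\cdot\}$ denoting the fractional part, take

$$T_j=t_jI,\qquad V_j=\operatorname{diag}(\{it_j\})_{i=0}^{m-1}.$$

Let $U_j$ be the cyclic shift for which $U_j^TV_jU_j=\operatorname{diag}(\{(i-1)t_j\})$. Let $P_j$ be the diagonal projector selecting the $i$ with $\{it_j\}<t_j$. For $j\le l$ these are the $i$ with $\{it_j\}=0$. Thus (5.2) and (5.3) hold, and (5.4) holds with $X_0=(I-\nu^{-1}\sum_{i\ge1}X_i^TX_i)^{1/2}$.

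(b) For $\mu$ larger than a constant, the residual of (5.4) has norm at least $(\mu^2/2)^D$. We may therefore assume that $\mu\le C$ and discard (5.4). Let $\delta$ be the largest 2-norm of a remaining residual. Changing the matrices by at most $\gamma$, within a bounded set, changes the residuals by at most $C\gamma$. In particular, at the cost of a constant factor in $\delta$, we may assume that $T_j$, $V_j$ and $P_j$ are symmetric.

We first make the $T_j$ scalar. Take the eigenvalues of $T_1$ in increasing order up to the first gap exceeding $\sqrt\delta$, or all of them if there is no such gap. This cluster has diameter at most $m\sqrt\delta$. Partition all matrices according to its eigenspace. In an eigenvector basis,

$$(T_1X_i-X_iT_1)_{ab}=(\lambda_a-\lambda_b)(X_i)_{ab},$$

so the off-diagonal blocks of each $X_i$ have Frobenius norm at most $\sqrt{m\delta}$. Delete these blocks, keep only the diagonal block belonging to the cluster, and replace $T_1$ by its smallest eigenvalue times $I$. The residuals are now at most $Cm\sqrt\delta$.

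Repeat this for $T_2,\dots,T_{l+2}$. We obtain matrices of some order $m'$, $1\le m'\le m$, with $T_j=t_jI$ and with residuals at most

$$\delta_1=Cm^2\delta^{1/2^{l+2}}. \tag{5.5}$$

Replace each $U_j$ by an orthogonal polar factor and each $P_j$ by a nearest orthogonal projector, of rank $a_j$, say. For $j\le l$ replace $V_j$ by $(I-P_j)V_j(I-P_j)$. These changes have size at most $C\delta_1$. Taking the trace of the first equation in (5.3) gives $|t_j-a_j/m'|\le C\delta_1$. So we may also assume that $t_j=a_j/m'$, with all residuals at most $C\delta_1$.

Suppose that $\delta_1\le cm^{-2D}$ with $c$ sufficiently small. The residuals of (5.1) are integer multiples of $(m')^{-2D}$, so they vanish. In particular $a_j\ge1$ for $j\le l$.

Fix $j\le l$ and let $\chi(\xi)=\cos(2\pi\xi/t_j)$. This function has period $t_j$ and Lipschitz constant at most $2\pi m$. Since $V_jP_j=P_jV_j=0$,

$$\operatorname{tr}\chi(U_j^TV_jU_j)-\operatorname{tr}\chi(V_j-t_jI+P_j)=a_j\bigl(1-\cos(2\pi m'/a_j)\bigr).$$

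By Weyl's inequality for the eigenvalues of symmetric matrices, the left side is at most $Cm^2\delta_1$. If $m'/a_j$ is not an integer then its distance from the integers is at least $1/a_j$, and the right side is at least $8/a_j\ge8/m$. For small $c$ this is impossible, because $2D\ge4$.

Thus every $1/t_j$, $j\le l$, is a positive integer, and (5.1) gives a zero of $f$, contrary to hypothesis. Hence $\delta_1>cm^{-2D}$, and (5.5) gives $\delta\ge cm^{-K}$. □

PROOF OF THEOREM 1.2. The data are the matrices of Lemma 5.1 and a vector $v\in\mathbb R^m$, all unrestricted. The program is as follows, with the usual error after every product and linear combination.

1. Form $G=G(X)$ by evaluating and summing its monomials.
2. $y=G^T(Gv)$.
3. $x=(y+v)-v$.

It is well formed, since it has no inversions or factorizations. The norm of $G$ is at most $C\mu^{2D}$, and the first order error in it is at most $C\mu^{2D}\epsilon$. The left side of (2.3) is therefore at most $C\mu^{4D}\|v\|_2$.

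Perturbations of $v$ alone show that $\max_{\|w\|_2\le1}\psi(w)\ge\|G\|_2^2\|v\|_2$. If $f$ has no zero in positive integers, Lemma 5.1(b) gives $\varphi(m)\le Cm^{2K}$.

Otherwise choose $X$ with $G(X)=0$, and any $v\ne0$. Then $x=G^TGv$ vanishes together with its derivatives with respect to all the data, so the right side of (2.3) is zero. The error in the sum $y+v$ makes the left side at least $\|v\|_2$. Hence $\varphi(m)=\infty$. The last assertion follows from Matiyasevich's theorem. □

By continuity, the ratio of the two sides of (2.3) is also unbounded over nearby data with $x\ne0$. Moreover, the instability does not depend on the use of a normwise model, since the standard scalar model [9, Sec. 2.2] allows an error $u|y_i+v_i|$ in each component of the sum.

The theorem has some further consequences. No computable function of a program bounds the first dimension in which $\varphi(m)$ is infinite, since such a bound and Tarski's algorithm would decide Hilbert's tenth problem. Taking an $f$ that has a zero exactly when the usual axioms of set theory are inconsistent gives a program which, if those axioms are consistent, is forward stable but cannot be proved so from them.

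The construction also shows why Theorem 1.1 is restricted to vector output. Consider the program that returns the *matrix* $(G^TG+I)-I$. In case (b) its first order relative error is at most $Cm^{2K}\epsilon$, so it is mixed stable. In case (a) it is not even forward stable. Thus mixed stability is undecidable for matrix output.

### 5.1 Attainability of perturbation bounds.

We return to the kind of assumption made in [4], now for structured problems. Comparisons between structured and unstructured condition numbers have been made for a number of particular structures; see Rump [14]. We show that there is no general procedure for making them, even when $s=n$ in (1.1), so that $x=B^{-1}d$. In this case the bound [4, (2.8)] reads

$$\frac{\|\Delta x\|_2}{\|x\|_2}\le\theta\epsilon+\mathrm O(\epsilon^2),\qquad\theta=\|B^{-1}\|_2\Bigl(\|B\|_F+\frac{\|d\|_2}{\|x\|_2}\Bigr), \tag{5.6}$$

for $\|\Delta B\|_F\le\epsilon\|B\|_F$ and $\|\Delta d\|_2\le\epsilon\|d\|_2$.

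A *pattern* specifies $B$ as a square array of $m\times m$ blocks, each an integer linear combination of $I$, $tI$, the $X_i$ and the $X_i^T$, and sets $d=[\,v^T\ 0\ \cdots\ 0\,]^T$. Its problems are those with $m\ge1$, $0<t\le1$, $\|X_i\|_2\le1$, $v\ne0$ and $B$ nonsingular. Let $\kappa$ be the smallest coefficient that can replace $\theta$ in (5.6) when the perturbations must arise from changes in $t$, the $X_i$ and $v$. We say that (5.6) is *approximately attainable* for the pattern if $\theta/\kappa$ is bounded by a polynomial in $m$ over all its problems.

THEOREM 5.2. *No algorithm decides whether* (5.6) *is approximately attainable for a given pattern.*

PROOF. Evaluate $G(X)^TG(X)v$ one matrix–vector product or linear combination at a time. Introduce a block of unknowns for $v$ and for each intermediate vector, with its defining equation. Add a last block $y$, with the equation $ty=G^TGv$, whose right side is one of the preceding unknowns. This gives a pattern with

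$$B=\begin{bmatrix}B_{11}&0\\B_{21}&tI\end{bmatrix},\qquad x=\begin{bmatrix}x_1\\y\end{bmatrix},$$

where $B_{11}$ is block unit lower triangular and independent of $t$. Since $\|X_i\|_2\le1$, we have $\|B_{11}^{-1}\|_2\le C$ and $\|v\|_2\le\|x_1\|_2\le C\|v\|_2$. It follows that

$$1/t\le\theta\le C\sqrt m/t .$$

Suppose that $f$ has no zero in positive integers. A permitted change in $v$ changes $y$ by $\epsilon\|G\|_2^2\|v\|_2/t$. A change of $\epsilon$ in $t$ is also permitted, because $\|B\|_F\ge\sqrt m$, and it changes $y$ by $\epsilon\|y\|_2/t$ to first order. By Lemma 5.1(b),

$$\kappa\ge\frac{\|G\|_2^2\|v\|_2+\|y\|_2}{2t\|x\|_2}\ge\frac{c\,m^{-2K}}{t}.$$

Hence $\theta/\kappa\le Cm^{2K+1/2}$.

If $f$ has such a zero, fix $m$ and $X$ as in Lemma 5.1(a). Then $y=G^TGv/t$ has zero derivative with respect to $t$, $X$ and $v$. The first order change in $x_1$ is at most $C\sqrt m\,\epsilon\|x\|_2$, so $\kappa\le C\sqrt m$ for every $t$. Therefore $\theta/\kappa\to\infty$ as $t\to0$ in this fixed dimension. The bound is thus approximately attainable exactly when $f$ has no zero in positive integers. □
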